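# Sharp Stability Thresholds for Equivariant Plug-and-Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivariant Plug-and-Play (EPnP) calls a denoiser once per iteration, after a transformation drawn from a group of order $n$. Its stability is usually explained by the Lipschitz constant $\ell$ of the group-averaged denoiser. We determine how small $\ell$ has to be. Consider a smooth convex data-fidelity with the standard step-size condition, and a proximal denoiser $D$ such that $D(tx)/t$ converges as $t\to\infty$. If $\ell<2\sqrt{n-1}/n$, drawing each transformation among those different from the previous one keeps the iterates bounded in mean square. For pixel permutation groups with $n\ge4$ and enough free orbits, no rule does better. Above this value, some linear denoiser makes *every* sequence of transformations diverge, for small data-fidelity steps and from an open set of initial points, although the averaged iteration is a contraction. For independent draws on such groups, the threshold is $n^{-1/2}$ in mean square and, for odd $n$, $2(n+1)^{-(n+1)/(2n)}$ in probability. For the four flips or the four rotations, the best threshold is $\sqrt3/2$, even among denoisers with a contractive residual.

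## 1 Introduction

Plug-and-Play (PnP) methods [2] restore an image $x\in\mathbb R^d$ by alternating a gradient step on a data-fidelity $f$ with a denoiser $D$. A trained denoiser rarely commutes with the symmetries of images. Given a group $\mathcal G$ of $n$ linear isometries, this can be corrected by averaging:
$$
\tilde D=\frac1n\sum_{g\in\mathcal G}D_g,\qquad D_g=g^{-1}\circ D\circ g. \tag{1}
$$
One evaluation of $\tilde D$ costs $n$ denoiser calls. EPnP [1, 3] therefore uses a single random $D_g$ at each iteration.

***Stability through averaging*** Terris et al. [3] explain the stabilizing effect of EPnP by the smaller Lipschitz constant $\ell$ of $\tilde D$. The convergence analysis in [5] also concerns $\tilde D$. Renaud, Guez, Leclaire and Papadakis [1, Remark 2] point out that Lipschitz arguments may not transfer to stochastic algorithms, and instabilities of EPnP are observed in practice [3, 7].

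***Guarantees for the randomized iteration*** In Equivariant Regularization by Denoising, a step-size damps the fluctuations of $D_g$ [1, 6]. EPnP has no such damping. Proposition 7 of [1] bounds its stationarity error when the random transformation $G(x)$ has variance at most $\mu^2$, uniformly in $x$. This holds for additive noise. For a nontrivial linear group, however, that variance is the squared distance from $x$ to the invariant images, which is unbounded. Flips, rotations and cyclic translations are thus not covered.

***Products of positive matrices*** For linear denoisers, choosing the transformations is a stabilization problem for a switched system [8] of positive semidefinite matrices. Two such matrices satisfy $\|AB\|\le\|(A+B)/2\|^2$ [9]. With more matrices, Recht and Ré [10] used frames to show that a given ordered product can exceed the corresponding power of the mean. Their symmetrized conjecture also fails [11]. Our lower bound has to defeat all orders at once, with repetitions allowed. To our knowledge, the sharp constant for this problem was not known.

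***Contributions and outline*** Set
$$
\alpha_n=\frac1{\sqrt n},\qquad \beta_n=\frac{2}{(n+1)^{\frac{n+1}{2n}}},\qquad \kappa_n=\frac{2\sqrt{n-1}}{n}.
$$
Section 2 fixes the setting. Section 3 treats convex data-fidelities and nonlinear proximal denoisers with a radial limit at infinity. Independent draws are stable in mean square if $\ell<\alpha_n$, and in probability if $\ell<\beta_n$. Non-repeating draws are stable in mean square if $\ell<\kappa_n$.

Section 4 gives lower bounds for groups that permute pixels with enough free orbits. The main one shows that, for $n\ge4$, no choice of transformations improves on $\kappa_n$. The value $\alpha_n$ is also sharp. So is $\beta_n$ for odd $n$, and it is sharp up to a factor $e^{1/n^2}$ for even $n\ge4$. Section 5 shows that divergence persists for denoisers arbitrarily close to the identity.

| Group | Independent, mean square | Independent, in probability | Best rule | Full average |
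|---|---|---|---|---|
| Flips, or rotations ($n=4$) | $1/2$ | in $[0.731,0.755]$ | $\sqrt3/2\approx0.866$ | $1$ |
| Flips and rotations ($n=8$) | $1/\sqrt8$ | in $[0.581,0.586]$ | $\sqrt7/4\approx0.661$ | $1$ |

**Table 1.** Worst-case stability thresholds on $\ell$, under Assumptions 1–3, for large enough square images.

## 2 Background

Let $n\ge2$, $\lambda>0$ and $T=I-\frac1\lambda\nabla f$. We study
$$
y_k=T(x_k),\qquad x_{k+1}=D_{g_k}(y_k), \tag{2}
$$
and call $(g_k)\in\mathcal G^{\mathbb N}$ a *schedule*. In EPnP the $g_k$ are independent and uniform. A statement about every schedule covers all selection rules, including adaptive rules with full knowledge of $f$ and $D$.

**Assumption 1.** $f$ is convex, $\nabla f$ is $L_f$-Lipschitz and $\lambda\ge L_f$.

**Assumption 2.** $D=\nabla\phi$ with $\phi$ convex and differentiable, and $\tilde D$ is $\ell$-Lipschitz with $\ell>0$.

Gradients of convex functions are proximal operators of possibly nonconvex regularizers [20]. They include all Minimum Mean Square Error (MMSE) denoisers for Gaussian noise. They also include the denoisers of [4] and [1, Assumption 7], namely $D=I-\nabla h$ with $h$ of class $\mathcal C^2$ and $\mathrm{Lip}(\nabla h)<1$. We say that the latter have a *contractive residual*.

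For a differentiable convex $\varphi$, the gradient is $M$-Lipschitz if and only if $\frac M2\|\cdot\|^2-\varphi$ is convex, and if and only if
$$
\|\nabla\varphi(u)-\nabla\varphi(v)\|^2\le M\langle\nabla\varphi(u)-\nabla\varphi(v),u-v\rangle\quad\text{for all }u,v \tag{3}
$$
[19, Theorem 18.15]. Hence $T$ satisfies (3) with $M=1$. Each $D_g$ satisfies it with $M=n\ell$, because $\frac{n\ell}2\|\cdot\|^2-\sum_{g'}\phi\circ g'$ and the terms $\phi\circ g'$, $g'\neq g$, are convex.

When $\tilde D\circ T$ is a contraction, for instance when $\ell<1$, we denote its fixed point by $x^*$. We set $y^*=T(x^*)$ and measure the lack of equivariance at the solution by
$$
\Delta^2=\frac1n\sum_g\|D_g(y^*)-x^*\|^2 .
$$

For a contractive residual, $\tilde D=\mathsf{Prox}_{\tilde g}$ for a regularizer $\tilde g$, and EPnP targets $\tilde F=f+\lambda\tilde g$. With $\bar x_0=x_0$ and $\bar x_{k+1}=\tilde D(y_k)$, the conclusion of [1, Proposition 7] for $\lambda\ge3L_f$ has the form
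$$
\frac1K\sum_{k<K}\mathbb E\|\nabla\tilde F(\bar x_k)\|^2\le \frac{C_1}{K}+C_2\mu^2. \tag{4}
$$
The optimality condition of the proximal step gives $\nabla\tilde F(\bar x_{k+1})=\lambda(T(x_k)-T(\bar x_{k+1}))$, whose norm is at most $2\lambda\|x_k-x^*\|$. Mean-square bounds on the iterates therefore yield bounds of type (4). We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

## 3 Stability below the thresholds

### 3.1 Non-repeating EPnP

We change only the sampling rule. The same rule has been used for the Kaczmarz method [13], where a repeated projection is useless. Here a repetition can be harmful.

> **Algorithm 1** Non-repeating EPnP
>
> 1. Draw $g_0$ uniformly in $\mathcal G$.
> 2. For $k=0,1,\dots$, set $x_{k+1}=D_{g_k}(T(x_k))$ and draw $g_{k+1}$ uniformly in $\mathcal G\setminus\{g_k\}$.

**Assumption 3.** For every $x$, the limit $H(x)=\lim_{t\to\infty}D(tx)/t$ exists.

Assumption 3 holds if $D$ is affine or bounded. Under Assumption 2, it also holds for networks built from ReLU, ELU or softplus units, and for their gradients. Indeed, $t\mapsto D(tx)/t$ is then bounded on $[1,\infty)$ and definable in an o-minimal structure, so its coordinates are eventually monotone [21].

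### 3.2 Stability analysis

**Proposition 1.** *Let Assumptions 1–2 hold.*

*(a) If $\rho:=\ell/\alpha_n<1$, EPnP satisfies*
$$
\|x_k-x^*\|_{L^2}\le\rho^k\|x_0-x^*\|+\frac{\Delta}{1-\rho}. \tag{5}
$$

*(b) If Assumption 3 holds and $\ell<\beta_n$, there is $p=p(n,\ell)>0$ such that EPnP satisfies $\sup_k\mathbb E\|x_k\|^p<\infty$. In particular, the iterates are bounded in probability.*

*(c) If Assumption 3 holds and $\ell/\kappa_n<\rho<1$, there is $C$, independent of $x_0$ and $k$, such that Algorithm 1 satisfies*
$$
\|x_k\|_{L^2}\le C(1+\rho^k\|x_0\|).
$$
*For each $x_0$, some deterministic schedule obeys the same bound. If $D$ is affine, Algorithm 1 satisfies $\|x_k-x^*\|_{L^2}\le C'(\rho^k\|x_0-x^*\|+\Delta)$ with $C'=C'(n,\ell,\rho)$.*

Proposition 1 is proved in Appendix A.1. Part (a) is a standard second-moment estimate, similar to those for stochastic gradient descent [12]. Parts (b) and (c) measure each iterate with a gauge attached to the transformation being applied. If the last transformation was $h$, the vector of the $n$ possible next growth factors lies, up to a small error, in the ball with diameter $[0,n\ell e_h]$, where $e_h$ is the basis vector indexed by $h$. The thresholds come from maximizing different means over this ball.

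**Remark 1.** The proof does not use the group structure. One may thus split $\mathcal G$ into $m\ge2$ classes of equal size, use class averages in place of the $D_g$, and replace $n$ by $m$. Since $\kappa_2=1$, alternating between two halves of $\mathcal G$ is stable for all $\ell<1$ under Assumptions 1–3. For $n=4$, this costs two calls per iteration.

## 4 Divergence above the thresholds

### 4.1 Isoclinic projections

**Definition 1.** $\mathcal G$ has *enough free orbits* if it permutes the pixels and has at least $m_n$ orbits of size $n$, where $m_4=4$ and $m_n=n2^n$ otherwise.

The four flips and the four rotations have enough free orbits on square images of size at least $4\times4$. The group of order 8 that they generate has enough on all large square images.

**Definition 2.** An orthogonal projection $\Pi\ne0$ is *$(R,c)$-isoclinic* if the projections $\Pi_g=g^{-1}\Pi g$ satisfy
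$$
\sum_g\Pi_g\preceq RI,\qquad \Pi_h\Pi_g\Pi_h=c^2\,\Pi_h\quad(g\ne h).
$$

The first condition makes the average small. The second gives $\|\Pi_gx\|=c\|x\|$ on the range of $\Pi_h$, so all changes of transformation shrink the iterate by the same factor.

**Lemma 1.**

*(a) A $(2,(n-1)^{-1/2})$-isoclinic projection exists if $n\ge4$ and $\mathcal G$ has enough free orbits. One also exists if $\mathcal G$ is the group of all cyclic translations of $p\times p$ images, with $p$ an odd prime.*

*(b) A $(\frac{2n}{n+1},(n+1)^{-1/2})$-isoclinic projection exists if $n\ge3$ is odd and $\mathcal G$ has enough free orbits.*

Lemma 1 is proved in Appendix A.2. Its building blocks are equi-isoclinic subspaces [14]. The construction from anticommuting matrices comes from [14, 15], the block-circulant approach from [16], and the family used for translations from [17]. Part (b) is a matrix-valued version of the construction of Renes [18].

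### 4.2 Divergence for every schedule

**Proposition 2.** *Let $\mathcal G$ be as in Lemma 1(a) and $\kappa_n<\ell<1$. There are a symmetric positive definite matrix $D$ with $\|\tilde D\|\le\ell$ and constants $\Lambda\ge3$, $\rho>1$ with the following property. For every $f$ with $L_f$-Lipschitz gradient and every $\lambda\ge\Lambda L_f$, there is a nonempty open set of points $x_0\ne0$ from which*
$$
\|x_k\|\ge\rho^k\|x_0\|\qquad\text{for every schedule and every }k .
$$
*If $n=4$, then $D$ has a contractive residual.*

Proposition 2 is proved in Appendix A.3. Its denoiser satisfies Assumptions 2–3, so Algorithm 1 has the best possible threshold for these groups. For convex $f$, the averaged iteration converges at rate $\ell$ on the same problem.

**Corollary 1.** *Let $\mathcal G$ be the four flips or the four rotations of square images of size at least $4\times4$. There is a denoiser with a contractive residual such that, for every convex $f$ with Lipschitz gradient and all large $\lambda$, $\tilde F$ is strongly convex and yet, for some $x_0$, $\|\nabla\tilde F(\bar x_k)\|$ grows exponentially for every schedule.*

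*Proof.* Take $D$ from Proposition 2, so that $\varepsilon I\preceq D\preceq2I$ for some $\varepsilon>0$. Then $\varepsilon I\preceq\tilde D\preceq\ell I$, and $\tilde g(x)=\frac12\langle x,(\tilde D^{-1}-I)x\rangle$ is strongly convex. Moreover $\|\bar x_{k+1}\|\ge\varepsilon\|y_k\|\ge\frac\varepsilon2\|x_{k+1}\|$. The gradient of a strongly convex function grows at least linearly at infinity. ∎

This example meets all the hypotheses of [1, Proposition 7] except the variance bound. Thus (4) cannot be extended to flips or rotations with any finite constants.

A bounded denoiser cannot produce unbounded iterates. The same mechanism can still keep them far from the solution.

**Proposition 3.** *Let $\mathcal G$ be as in Lemma 1(a), $\kappa_n<\ell<1$, $f=0$ and $\sigma,K>0$. There is a compactly supported prior whose MMSE denoiser at noise level $\sigma$ satisfies Assumptions 2–3, with $x^*=0$ and $\Delta=0$, and for which the following holds. For almost every $x_0$ and every schedule, $\|x_k\|\ge K\sigma$ for all large $k$.*

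Proposition 3 is proved in Appendix A.4. The case $f=0$ models the missing pixels of an inpainting problem.

### 4.3 Independent draws

Let $\beta_n^+=\beta_n$ for odd $n\ge3$, and $\beta_n^+=\kappa_n(n-1)^{-1/(2n)}$ for even $n\ge4$. In the even case, with $u=1/n$,
$$
2\log(\beta_n^+/\beta_n)=(1-u)\log(1-u)+(1+u)\log(1+u)\le2u^2 .
$$

**Proposition 4.** *Let $\mathcal G$ have enough free orbits, $f=0$ and $\ell<1$. In each case below there is a symmetric positive definite $D$ with $\|\tilde D\|\le\ell$, with a contractive residual if $n=4$, for which EPnP behaves as stated from a nonempty open set of initial points.*

*(a) If $\ell>\alpha_n$, then $\mathbb E\|x_k\|^2$ grows exponentially.*

*(b) If $n\ge3$ and $\ell>\beta_n^+$, then $\|x_k\|$ grows exponentially almost surely.*

For $n\ge4$ and $\beta_n^+<\ell<\kappa_n$, EPnP can therefore diverge almost surely while Algorithm 1 is stable. The linear case also gives two inequalities of arithmetic–geometric mean type.

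**Corollary 2.** *Let $A_1,\dots,A_n$ be symmetric positive semidefinite matrices with mean $\bar A$. Then*
$$
\lim_{k}\min_{j_1,\dots,j_k}\|A_{j_k}\cdots A_{j_1}\|^{1/k}\le\frac{\|\bar A\|}{\kappa_n},
\qquad
\lim_k\frac1k\,\mathbb E\log\|A_{j_k}\cdots A_{j_1}\|\le\log\frac{\|\bar A\|}{\beta_n},
$$
*where the expectation is over independent uniform indices. Among dimension-free constants, the first is optimal for $n\ne3$ and the second for odd $n$.*

Both statements are proved in Appendix A.5.

## 5 Denoisers close to the identity

The linear denoisers of Section 4 are far from the identity. We now fix the Lipschitz constant $L$ of the residual and let the contraction come from $f$.

**Proposition 5.** *Let $L\in(0,1)$.*

*(a) Let Assumptions 1–2 hold with $\ell\le1$ and $\mathrm{Lip}(I-D)\le L$. Let $f$ be $\nu$-strongly convex and set $\theta=1-\nu/\lambda$. If $\rho:=\theta\sqrt{1+L^2}<1$, then EPnP satisfies (5).*

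*(b) Let $n\ge4$, let $\mathcal G$ have enough free orbits, and take $f=\frac12\|\cdot\|^2$, $\lambda>1$ and $\theta=1-1/\lambda$. There is a symmetric matrix $D$ with $\|I-D\|=L$ and $\tilde D=I$ such that:*

- *(i) if $\theta^2(1+L^2-4/n)>1$, every schedule diverges exponentially from a nonempty open set of initial points;*
- *(ii) if $L\le1/10$ and $\lambda\ge13/L^2$, EPnP diverges exponentially almost surely from almost every $x_0$.*

Proposition 5 is proved in Appendix A.6. By (i), no schedule improves the condition of (a) in the limit of large groups. By (ii), even for $n=4$, the requirement $\lambda\ge3L_f$ of [1] must be paired in this setting with an *upper* bound on $\lambda$, of order $\nu/L^2$.

## 6 Conclusion

A contractive averaged denoiser does not make EPnP stable. Under Assumptions 1–3, for $n\ge4$ and enough free orbits, the exact limit for iteration (2) is $2\sqrt{n-1}/n$, and avoiding immediate repetitions reaches it. The lower bounds are worst-case statements about (2). They do not cover relaxed or variance-reduced updates.

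Some cases remain open. For $n=3$ we only know that the best threshold lies in $[\kappa_3,1]$. The threshold in probability is not determined exactly for even $n$. For $n>4$, restricting to contractive residuals may raise the thresholds. We do not know whether Assumption 3 can be removed.

## Appendix A Technical proofs

### A.1 Proof of Proposition 1

Write $N=n\ell$. By (3),
$$
\frac1n\sum_g\|D_g(u)-D_g(v)\|^2\le N\langle\tilde D(u)-\tilde D(v),u-v\rangle\le n\ell^2\|u-v\|^2 .
$$
Split $x_{k+1}-x^*$ into $D_{g_k}(y_k)-D_{g_k}(y^*)$ and $D_{g_k}(y^*)-x^*$. As $T$ is nonexpansive, Minkowski's inequality gives $\|x_{k+1}-x^*\|_{L^2}\le\rho\|x_k-x^*\|_{L^2}+\Delta$. This proves (a).

**Gauges.** Let Assumption 3 hold and write $D_g=\nabla\phi_g$. The maps $D_g(t\,\cdot)/t$ are $N$-Lipschitz, so they converge locally uniformly to a positively homogeneous map $H_g$. Hence, for each $\varepsilon>0$, there is $C_\varepsilon$ with
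$$
\|T(0)\|+\|D_g(u)-H_g(u)\|\le\varepsilon\|u\|+C_\varepsilon\quad\text{for all }u,g. \tag{6}
$$
Integrating along rays, the convex functions $(\phi_g(tu)-\phi_g(0))/t^2$ converge to $\psi_g(u)=\frac12\langle H_g(u),u\rangle$. Thus $\psi_g$ is convex and positively 2-homogeneous, with $\nabla\psi_g=H_g$. It is nonnegative because $H_g(0)=0$.

The function $q_g=\sqrt{2\psi_g}$ is positively homogeneous with convex sublevel sets, hence subadditive. Since $\sum_gH_g$ is $N$-Lipschitz and vanishes at $0$,
$$
\sum_gq_g(z)^2\le N\|z\|^2. \tag{7}
$$
In particular, each $q_g$ is $\sqrt N$-Lipschitz.

For $t\ge0$, the tangent inequality for $\psi_g$ at $tu$ reads $q_g(z)^2\ge2t\langle H_g(u),z\rangle-t^2q_g(u)^2$. Optimizing in $t$, and then taking $z=H_g(u)$, gives
$$
\langle H_g(u),z\rangle\le q_g(u)\,q_g(z),\qquad\|H_g(u)\|\le\sqrt N\,q_g(u). \tag{8}
$$

**The ball of growth factors.** Fix $k$ and set $h=g_k$, $v_k=q_h(y_k)$ and $z=T(H_h(y_k))-T(0)$. Using (7), then (3) for $T$, then (8), we obtain
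$$
\sum_gq_g(z)^2\le N\|z\|^2\le N\langle H_h(y_k),z\rangle\le Nv_k\,q_h(z).
$$
So $q_g(z)=r_gv_k$ for all $g$, with a vector $r$ in
$$
B_h=\Big\{r\in[0,\infty)^{\mathcal G}:\ \sum_gr_g^2\le Nr_h\Big\}.
$$
If $v_k=0$, then $z=0$ and we take $r=0$. The vector $r$ depends only on $x_0,g_0,\dots,g_k$.

By (6), $\|y_{k+1}-z\|\le\varepsilon\|y_k\|+C_\varepsilon$. By (8), $\|z\|\le\sqrt Nv_k$. Therefore
$$
v_{k+1}\le r_{g_{k+1}}v_k+\sqrt N(\varepsilon\|y_k\|+C_\varepsilon),\qquad
\|y_{k+1}\|\le\sqrt Nv_k+\varepsilon\|y_k\|+C_\varepsilon .
$$
Set $V_k=v_k+\sqrt\varepsilon\|y_k\|$, $\eta=\sqrt\varepsilon(\sqrt N+\sqrt\varepsilon)$ and $C_0=(\sqrt N+\sqrt\varepsilon)C_\varepsilon$. Then
$$
V_{k+1}\le(r_{g_{k+1}}+\eta)V_k+C_0, \tag{9}
$$
and $\eta$ can be made arbitrarily small. It suffices to bound $V_k$, since
$$
\|x_{k+1}\|\le\max_g\|D_g(0)\|+NV_k/\sqrt\varepsilon,\qquad V_0\le(\sqrt N+\sqrt\varepsilon)(\|x_0\|+\|T(0)\|).
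$$

**Proof of (c).** On $B_h$,
$$
\frac1{n-1}\sum_{g\ne h}r_g^2\le\frac{r_h(N-r_h)}{n-1}\le\frac{N^2}{4(n-1)}=\Big(\frac\ell{\kappa_n}\Big)^2. \tag{10}
$$
Choose $\varepsilon$ with $\ell/\kappa_n+\eta\le\rho$. For Algorithm 1, (9) and (10) give $\|V_{k+1}\|_{L^2}\le\rho\|V_k\|_{L^2}+C_0$. Choosing $g_{k+1}$ to minimize $r_g$ gives the same recursion deterministically.

If $D$ is affine, apply the argument to $D_g(y^*+\cdot)-x^*$ and $T(x^*+\cdot)-y^*$. For these maps, (6) holds with $C_\varepsilon=\sqrt n\Delta$. All other constants depend only on $n,\ell,\rho$.

**Proof of (b).** By the arithmetic–geometric mean inequality and (10), on $B_h$,
$$
\prod_gr_g^2\le r_h^{n+1}\Big(\frac{N-r_h}{n-1}\Big)^{n-1}\le(n+1)^{n+1}\Big(\frac\ell2\Big)^{2n}=\Big(\frac\ell{\beta_n}\Big)^{2n},
$$
where the middle expression is largest at $r_h=(n+1)\ell/2$. As $p\downarrow0$, the power means $(\frac1n\sum_gr_g^p)^{1/p}$ decrease to the geometric mean. By Dini's theorem, the convergence is uniform on the compact set $B_h$.

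Hence there are $p\in(0,1]$ and $\tau<1$, depending only on $n,\ell$, with $\frac1n\sum_gr_g^p\le\tau$ on every $B_h$. For independent draws, (9) yields $\mathbb EV_{k+1}^p\le(\tau+\eta^p)\mathbb EV_k^p+C_0^p$. Choose $\varepsilon$ so that $\tau+\eta^p<1$. ∎

### A.2 Proof of Lemma 1

**Lifting.** Let $(M_h)_{h\in\mathcal G}$ be matrices acting on $\mathbb R^m$, with $m\le m_n$. Identify the images supported on $m$ free orbits with $(\mathbb R^m)^{\mathcal G}$, where $(gx)_h=x_{g^{-1}h}$. Let $M$ act as $M_h$ on block $h$, and as zero on the other pixels. Then
$$
(g^{-1}Mg\,x)_h=M_{gh}\,x_h. \tag{11}
$$
Except for translations, it is therefore enough to find $n$ nonzero orthogonal projections $P_j$ in dimension at most $m_n$ with
$$
\sum_jP_j\preceq RI,\qquad P_iP_jP_i=c^2P_i\quad(i\ne j). \tag{12}
$$

**Anticommuting matrices.** For each $m\ge1$, there is a linear map $\gamma$ from $\mathbb R^m$ to the real symmetric matrices of size $2^{m-1}$ such that
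$$
\gamma(u)\gamma(v)+\gamma(v)\gamma(u)=2\langle u,v\rangle I. \tag{13}
$$
To build it, start from $\gamma(e_1)=1$. At each step, tensor the existing matrices with $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and append $I\otimes\mathrm{diag}(1,-1)$. For $m\ge2$ these matrices are traceless. Below $m\le n-1$, so all dimensions are at most $m_n$.

**The case $n=4$.** Let $u_1,\dots,u_4\in\mathbb R^3$ be the unit vertices of a regular tetrahedron, and set $P_j=\frac12(I+\gamma(u_j))$ on $\mathbb R^4$. Then $\sum_jP_j=2I$. Multiplying (13) by $P_i$ on both sides gives $P_i\gamma(u_j)P_i=\langle u_i,u_j\rangle P_i$. Thus $P_iP_jP_i=P_i/3$ for $i\ne j$.

**Block matrices.** Let $S$ be a symmetric $n\times n$ block matrix with zero diagonal blocks and orthogonal off-diagonal blocks. Suppose that $\Gamma=I+cS$ satisfies $0\preceq\Gamma\preceq RI$. Let $E_j$ be the coordinate projection on block $j$. Then $E_j\Gamma E_j=E_j$, and $E_i\Gamma E_j\Gamma E_i=c^2E_i$ for $i\ne j$. Hence $P_j=\Gamma^{1/2}E_j\Gamma^{1/2}$ are projections satisfying (12).

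**The case $n\ge5$.** On an abelian group of order $n$, suppose that vectors $u(t)$ satisfy $u(0)=0$, $u(-t)=u(t)$, $\|u(t)\|=1$ for $t\ne0$, and
$$
\sum_t\langle u(t),u(s-t)\rangle=0\qquad(s\ne0). \tag{14}
$$
Set $S_{ij}=\gamma(u(i-j))$. With $s=i-j$, block $(i,j)$ of $S^2$ is $\sum_t\gamma(u(t))\gamma(u(s-t))$. Symmetrizing under $t\mapsto s-t$ and using (13)–(14) gives $S^2=(n-1)I$. For $c=(n-1)^{-1/2}$, the spectrum of $\Gamma$ thus lies in $\{0,2\}$, as required.

We construct $u$ on $\mathbb Z_n$ by assigning a unit vector to each nonzero class $\{t,-t\}$. Recall that $M$ unit vectors with pairwise inner product $-a\le0$ exist when $a(M-1)\le1$. The sum (14) has $n-2$ terms with $t\notin\{0,s\}$, and $t$, $s-t$ lie in the same class exactly when $2t=s$.

- For odd $n\ge5$, give the $(n-1)/2$ classes pairwise inner product $-1/(n-3)$. One term of (14) equals $1$, and the other $n-3$ sum to $-1$.
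- For even $n\ge6$, make classes of opposite parity orthogonal. Give distinct classes of equal parity inner product $-2/(n-4)$. This is possible because $2(\lceil n/4\rceil-1)\le n-4$. For odd $s$, all terms vanish. For even $s$, two terms equal $1$, and the other $n-4$ sum to $-2$.

**Translations.** Identify $\mathcal G$ with the additive group of the field with $n=p^2$ elements. Its quadratic character $\chi$ is even, and $\sum_t\chi(t)\chi(s-t)=-1$ for $s\ne0$. Hence (14) holds for
$$
u(t)=\frac{\big(1,\sqrt{n-2}\,\chi(t)\big)}{\sqrt{n-1}}\qquad(t\ne0).
$$
The blocks of $S$ are now traceless $2\times2$ matrices. The projection $\Gamma/2$ commutes with the block shifts $\tau_s$. The trace of $\tau_s\Gamma/2$ is $n$ for $s=0$ and $0$ otherwise.

The range of $\Gamma$ therefore has the character of the regular representation, so it is equivariantly isometric to the space of $p\times p$ images. The $P_j$ act on this range and are the conjugates of $P_0$ by the shifts. We take $\Pi=P_0$.

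**Proof of (b).** Let $n=2m+1$ and $u(\pm t)=\pm e_t\in\mathbb R^m$ for $t=1,\dots,m$. Consider the Hermitian block-circulant matrix $S$ with $S(0)=0$ and unitary blocks
$$
S(t)=\frac{I+\mathrm i\sqrt n\,\gamma(u(t))}{\sqrt{n+1}}\qquad(t\ne0).
$$
Its Fourier block at frequency $0$ is $\frac{n-1}{\sqrt{n+1}}I$. At frequency $s\ne0$, it is
$$
\frac{-I+\sqrt n\,\gamma(w_s)}{\sqrt{n+1}},\qquad w_s=2\sum_{t=1}^m\sin(2\pi st/n)\,e_t,\qquad\|w_s\|^2=n .
$$
The eigenvalues of $S$ are thus $(-1\pm n)/\sqrt{n+1}$. For $c=(n+1)^{-1/2}$, those of $\Gamma$ are $0$ and $2n/(n+1)$. Regarding the complex blocks as real blocks of twice the size concludes the proof. ∎

### A.3 Proof of Proposition 2

**Lemma 2.** *Let $\Pi$ be $(R,c)$-isoclinic, $b>0$ and $0<\eta\le c/4$. Set $\mathcal C_h=\{x:\|x-\Pi_hx\|\le\eta\|x\|\}$. Let $c_{gh}=1$ if $g=h$, and $c_{gh}=c$ otherwise. If $x\in\mathcal C_h$ and $x'=b\Pi_gx+e$ with $\|e\|\le b\eta^2\|x\|$, then*
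$$
x'\in\mathcal C_g\qquad\text{and}\qquad\|x'\|\ge b(c_{gh}-3\eta)\|x\| .
$$

*Proof.* We have $\|\Pi_gx\|\ge c_{gh}\|\Pi_hx\|-\eta\|x\|\ge(c_{gh}-2\eta)\|x\|$. This gives the norm bound, and in particular $\|x'\|\ge b\eta\|x\|$. Then $\|x'-\Pi_gx'\|\le\|e\|\le\eta\|x'\|$. ∎

Take $\Pi$ from Lemma 1(a). Since $\ell>\kappa_n$, we can choose $b$ with $\sqrt{n-1}<b<n\ell/2$. Then $bc>1$, so there is $\eta\in(0,c/4]$ with $\rho:=b(c-3\eta)>1$. Set
$$
D=b\Pi+\varepsilon I,\qquad\Lambda=1/\varepsilon,
$$
where $\varepsilon\in(0,1/3]$ is small enough that
$$
2b/n+\varepsilon\le\ell\qquad\text{and}\qquad\varepsilon(1+2b+2\varepsilon)\le b\eta^2 .
$$
The first condition gives $\|\tilde D\|\le\ell$. For $n=4$ it also gives $b+\varepsilon<2$, hence $\|I-D\|<1$.

One step of (2) maps $x$ to $b\Pi_gx+e$, with $e=\varepsilon x-D_g\nabla f(x)/\lambda$. Let $\lambda\ge\Lambda L_f$ and $\|x\|>R_0:=\|\nabla f(0)\|/(\varepsilon\lambda)$. Then $\|\nabla f(x)\|/\lambda\le2\varepsilon\|x\|$, so $\|e\|\le b\eta^2\|x\|$.

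Take $x_0$ in the interior of $\mathcal C_{\mathrm{id}}$ with $\|x_0\|>R_0$. For any schedule, Lemma 2 gives by induction $x_{k+1}\in\mathcal C_{g_k}$ and $\|x_{k+1}\|\ge\rho\|x_k\|$. ∎

### A.4 Proof of Proposition 3

By scaling, assume $\sigma=1$. Keep $\Pi$ and $b$ from Appendix A.3. On the range of $\Pi$, take the prior with density proportional to
$$
\exp\big(\tfrac12(1-\tfrac1b)\|s\|^2\big)\,\mathbf 1_{\|s\|\le M}.
$$
Given a noisy image $z$, the posterior is the Gaussian $\mathcal N(b\Pi z,b\Pi)$ conditioned on $\|s\|\le M$. Its mean $D(z)$ is bounded and is the gradient of a convex log-partition function. The Jacobian of $D$ is the posterior covariance.

Conditioning a Gaussian on a convex body does not increase its covariance, by the Brascamp–Lieb inequality [22]. Thus $0\preceq\nabla D\preceq b\Pi$, and $\mathrm{Lip}(\tilde D)\le2b/n\le\ell$.

By symmetry, $D(z)=a(\|\Pi z\|)\,\Pi z/\|\Pi z\|$, where $a$ is strictly increasing and $a(0)=0$. Hence $x^*=0$ and $\Delta=0$. The derivative $a'(t)$ is the posterior variance in the radial direction. It tends to $b$ uniformly on $[0,K]$ as $M\to\infty$. Fix $b'\in(1/c,b)$, and then $M$ such that $a(t)\ge b't$ on $[0,K]$.

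Almost every $x_0$ satisfies $\Pi_gx_0\ne0$ for all $g$, and then $x_1\ne0$. For $k\ge1$, the iterate $x_k$ lies in the range of $\Pi_{g_{k-1}}$. Therefore
$$
\|x_{k+1}\|\ge a(c\|x_k\|)\ge b'c\,\min(\|x_k\|,K).
$$
Since $b'c>1$, the claim follows. ∎

### A.5 Proofs of Proposition 4 and Corollary 2

**Proposition 4(a).** Fix $a\in(0,\ell-\alpha_n)$ and $s\in(0,\sqrt n)$ with $s^2+(n-1)a^2>n$. Let $D$ multiply one pixel of a free orbit by $s$, and all other pixels by $a$. Then $\|\tilde D\|\le s/n+a<\ell$, and $\|I-D\|<1$ if $n=4$.

At each step, the chosen pixel is multiplied by $s$ with probability $1/n$, and by $a$ otherwise. Its second moment is thus multiplied by $(s^2+(n-1)a^2)/n>1$.

**Proposition 4(b).** Take $\Pi$ from Lemma 1(b) for odd $n$, and from Lemma 1(a) for even $n$. In both cases $\beta_n^+=Rc^{-(1-1/n)}/n$. Since $\ell>\beta_n^+$, there are $b<n\ell/R$ and $\eta\in(0,c/4]$ with
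$$
\rho:=b(1-3\eta)^{1/n}(c-3\eta)^{1-1/n}>1 .
$$
Let $D=b\Pi+\varepsilon I$ with $0<\varepsilon\le\min(b\eta^2,\ell-bR/n)$. As in Appendix A.3, $\|\tilde D\|\le\ell$, and $\|I-D\|<1$ if $n=4$.

Take $x_0\ne0$ in $\mathcal C_{\mathrm{id}}$ and set $g_{-1}=\mathrm{id}$. The events $\{g_k=g_{k-1}\}$ are independent and have probability $1/n$. Lemma 2 and the law of large numbers give $\liminf_k\|x_k\|^{1/k}\ge\rho$ almost surely.

**Corollary 2.** Appendix A.1 applies to the maps $A_j$ with $T=I$. Apply it to each vector of a basis. If $\|\bar A\|<\kappa_n$, non-repeating products have bounded second moments, so the first limit is at most $1$. If $\|\bar A\|<\beta_n$, independent products have bounded $p$-th moments, so the second limit is at most $0$ by Jensen's inequality. Rescaling the $A_j$ gives both inequalities.

For projections satisfying (12), $\|\bar A\|\le R/n$, and a product with $i$ changes of index has norm $c^i$. The two limits are then $c$ and $(1-1/n)\log c$. The families of Appendix A.2 give equality in the first inequality for $n\ge4$, and in the second for odd $n$. For $n=2$, take $A_1=A_2=I$. ∎

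### A.6 Proof of Proposition 5

**Proof of (a).** Let $\delta=u-v$ and $w_g=\delta-(D_g(u)-D_g(v))$. Then $\|w_g\|\le L\|\delta\|$. Also $\sum_g\langle w_g,\delta\rangle\ge0$, because $\ell\le1$. Hence
$$
\frac1n\sum_g\|\delta-w_g\|^2\le(1+L^2)\|\delta\|^2 .
$$
Since $T$ is $\theta$-Lipschitz, we conclude as for Proposition 1(a).

**Construction for (b).** Let $(u_g)_{g\in\mathcal G}$ be the unit vertices of a regular simplex in $\mathbb R^{n-1}$. They sum to zero, have pairwise inner product $-1/(n-1)$, and satisfy $\frac1n\sum_gu_gu_g^T=I/(n-1)$.

Let $M$ be the lift of the matrices $\gamma(u_h)$, and set $D=I+LM$. Then $\|I-D\|=L$ and $\tilde D=I$. By (11), the block of $x_k$ indexed by the identity equals $\theta^kz_k$, where
$$
z_{k+1}=(I+L\gamma(u_{g_k}))z_k .
$$
Set $X_k=\|z_k\|^2$, and define $w_k\in\mathbb R^{n-1}$ by $\langle w_k,u\rangle=\langle z_k,\gamma(u)z_k\rangle$. Then $\|w_k\|\le X_k$. By (13), $\gamma(u)\gamma(v)\gamma(u)=2\langle u,v\rangle\gamma(u)-\gamma(v)$ for unit $u$. With $\omega_k=\langle w_k,u_{g_k}\rangle$, we get
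$$
X_{k+1}=(1+L^2)X_k+2L\omega_k,\qquad
w_{k+1}=(1-L^2)w_k+2L(X_k+L\omega_k)u_{g_k}. \tag{15}
$$

**Proof of (i).** Write $w_0$ as a nonnegative combination of the $u_g$, with total weight $Z_0$. Since $X_k+L\omega_k\ge0$, (15) expresses each $w_k$ as such a combination. Its total weight $Z_k$ satisfies
$$
Z_{k+1}=(1-L^2)Z_k+2L(X_k+L\omega_k),\qquad\omega_k\ge-\frac{Z_k}{n-1}.
$$
The hypothesis of (i) implies $L^2>4/n$. The equation $(n-1)s^2-nLs+1=0$ thus has the root
$$
s=\frac2{nL+\sqrt{n^2L^2-4(n-1)}}\le\frac2{nL}<1 ,
$$
which satisfies $1-Ls=(n-1)s(L-s)>0$. Put $r=1+L^2-2Ls\ge1+L^2-4/n$. Then
$$
\begin{aligned}
X_{k+1}-sZ_{k+1}&=rX_k+2L(1-Ls)\omega_k-s(1-L^2)Z_k\\
&\ge rX_k-\big(2Ls(L-s)+s(1-L^2)\big)Z_k=r(X_k-sZ_k).
\end{aligned}
$$
For every schedule, $\|x_k\|^2\ge(\theta^2r)^k(X_0-sZ_0)$, with $\theta^2r>1$.

It remains to make $X_0-sZ_0$ positive. If $z_0\ne0$ is fixed by $\gamma(u_h)$, then $w_0=X_0u_h$, so we can take $Z_0=X_0$. Adding a small constant to all weights leaves $w_0$ unchanged and keeps $sZ_0<X_0$. The weights are then positive and the $u_g$ span $\mathbb R^{n-1}$, so such a representation exists for all nearby $z_0$.

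**Proof of (ii).** Let $z_0\ne0$. By (15), $X_{k+1}/X_k=(1+L^2)(1+\xi_k)$ with $\xi_k=2L\omega_k/((1+L^2)X_k)$. We have $|\xi_k|\le2L\le1/5$. Given the past, $\xi_k$ has mean zero and second moment at most $4L^2/(n-1)\le4L^2/3$.

For $|\xi|\le1/5$, we have $\log(1+\xi)\ge\xi-\frac58\xi^2$. Also $\log\theta^2\ge-2/(\lambda-1)$. The conditional mean of $\log(\theta^2X_{k+1}/X_k)$ is therefore at least
$$
L^2-\frac{L^4}2-\frac56L^2-\frac{2L^2}{13-L^2}\ \ge\ 0.007\,L^2 .
$$
These logarithms are bounded. The strong law for martingale differences then shows that $\theta^{2k}X_k\le\|x_k\|^2$ grows exponentially almost surely. ∎
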